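# Smoothed Learning beyond Gaussian Noise: Tight Bounds for Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In smoothed agnostic learning, introduced by Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos, a learner competes with the best classifier whose input is randomly perturbed. For Gaussian perturbations of fixed variance, halfspaces can be learned over every sub-Gaussian marginal in time $d^{O(\log(1/\epsilon))}$. Those authors asked which other noise processes allow efficient learning.

We determine the exponent for every perturbation with i.i.d. coordinates of variance in $(0,1]$. If $\varphi$ is the characteristic function of one coordinate, the complexity is $d^{\Theta(s)}$, where $s$ is the largest number such that $|\varphi(t)|^s\ge\epsilon t\sqrt s$ for some $t\ge1$. The lower bound holds for statistical query algorithms even over the Gaussian marginal. It holds for all algorithms if sparse noisy parity is hard.

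The answer depends on the arithmetic of the noise. The exponent is logarithmic exactly under Cramér's condition. For Rademacher noise it is $\Theta(1/\epsilon^2)$, as if there were no smoothing. For noise supported on $\{0,1,\sqrt2\}$ it is $\Theta(1/\epsilon)$. Over bounded marginals, an exponent independent of $\epsilon$ is possible exactly when the noise has no atoms.

## 1 Introduction

An agnostic learner receives examples from a distribution $D$ on $\mathbb R^d\times\{\pm1\}$ and must predict nearly as well as the best concept in a class. For halfspaces this is believed to be intractable without assumptions on $D$ [Dan16]. Even over the Gaussian marginal, excess error $\epsilon$ has statistical query (SQ) complexity $d^{\Theta(1/\epsilon^2)}$ [DKPZ21].

**The Smoothed Learning Model.** Chandrasekaran et al. [CKKMS] relaxed the benchmark by adding Gaussian noise to the input of the competing concept. They obtained efficient algorithms for low-dimensional concepts over all sub-Gaussian marginals, and faster ones over bounded marginals. We study their model with an arbitrary coordinate distribution.

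**Definition 1.1 (Smoothing by $\nu$).** A *noise* is a distribution $\nu$ on $\mathbb R$ with variance in $(0,1]$. For a class $\mathcal F$, let
$$\mathrm{err}_\nu(f)=\Pr_{(x,y)\sim D,\ \xi\sim\nu^{\otimes d}}[f(x+\xi)\ne y],\qquad \mathrm{opt}_\nu=\inf_{f\in\mathcal F}\mathrm{err}_\nu(f).$$
A *$\nu$-smoothed learner* for $\mathcal F$ outputs, with probability at least $2/3$, a hypothesis $h$ with $\Pr_D[h(x)\ne y]\le\mathrm{opt}_\nu+\epsilon$.

**Beyond Gaussian Noise.** For Gaussian $\nu$ of fixed variance, the complexity of learning halfspaces is $d^{\Theta(\log(1/\epsilon))}$. The upper bound is due to Koehler and Wu [KW25], and the SQ lower bound to Diakonikolas and Kane [DK26].

The third open problem of [CKKMS] asks about other noise processes. Kou and Meka [KM25] gave a $d^{\mathrm{poly}(1/\epsilon)}$ algorithm for random bit flips on the hypercube. We know of no earlier bound for halfspaces under any other additive noise. The central limit theorem might suggest that the choice of $\nu$ hardly matters.

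> *How far do the guarantees of Gaussian smoothing extend to other noise distributions?*

We give a lower bound for every $\nu$, and an algorithm showing that it is tight.

### 1.1 Our Results

**Measure of Complexity: the Exponent of a Noise.** Let $\varphi$ be the characteristic function of $\nu$.

**Definition 1.2.** For $\epsilon\in(0,1)$, let
$$s_\nu(\epsilon)=\sup\big\{s>0:\ |\varphi(t)|^s\ge\epsilon\, t\sqrt s\ \text{ for some }t\ge1\big\}.$$

To interpret this, consider the wave $\cos(t(x_1+\dots+x_s))$. The noise multiplies its amplitude by $|\varphi(t)|^s$, and a halfspace picks up one of its roughly $t\sqrt s$ oscillations.

#### 1.1.1 Main Results: Matching Bounds for Every Noise

**Theorem 1.3 (Lower Bound).** There are absolute constants $c,\epsilon_0>0$ such that the following hold for every noise $\nu$, every $\epsilon\le\epsilon_0$ and every $d\ge\epsilon^{-5}$.

1. If a $\nu$-smoothed learner for halfspaces over the standard Gaussian marginal uses $Q$ statistical queries of tolerance $\tau$, then $Q/\tau^2\ge d^{c\,s_\nu(\epsilon)}$.
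2. Any $\nu$-smoothed learner for halfspaces over sub-Gaussian marginals solves $n$-sparse noisy parity, with $\mathrm{poly}(d/\epsilon)$ overhead, for every $1\le n\le c\,s_\nu(\epsilon)$.

Sparse noisy parity is conjectured to require time $d^{\Omega(n)}$; see [Val15] for algorithms.

Let $\mathcal H_k$ be the class of Boolean functions of $k$ halfspaces.

**Theorem 1.4 (Upper Bound).** Fix $\nu$ and $k$. For $\epsilon\le1/3$, there is a $\nu$-smoothed learner for $\mathcal H_k$ over sub-Gaussian marginals with time and sample complexity
$$(d/\epsilon)^{O(s_\nu(\epsilon'))},\qquad \epsilon'=\epsilon/\log^{k-1}(1/\epsilon).$$

For halfspaces $\epsilon'=\epsilon$, so the two exponents agree up to a factor depending only on $\nu$. For any fixed $k$ they agree up to a factor $O(\log^{2k-2}(1/\epsilon))$.

#### 1.1.2 Applications

**Specific Noise Distributions.** A noise is *lattice* if it is supported on an arithmetic progression. It satisfies *Cramér's condition* if $\limsup_{t\to\infty}|\varphi(t)|<1$, as every noise with a density does.

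**Corollary 1.5.** As $\epsilon\to0$, the following hold.

1. $s_\nu(\epsilon)=\Theta(\log(1/\epsilon))$ if and only if $\nu$ satisfies Cramér's condition.
2. $s_\nu(\epsilon)=\Theta(\epsilon^{-2})$ if and only if $\nu$ is lattice.
3. Suppose $\nu$ has finite support, and the differences of its atoms span a space of dimension $r$ over $\mathbb Q$. Then $s_\nu(\epsilon)=\Omega(\epsilon^{-2/r})$. If the atoms are algebraic, then $s_\nu(\epsilon)=\epsilon^{-2/r+o(1)}$.
4. If $\nu$ has support $\{0,1,\alpha\}$, where $\alpha\notin\mathbb Q$ has irrationality exponent $\mu$, then $\limsup\frac{\log s_\nu(\epsilon)}{\log(1/\epsilon)}=2-\frac2\mu$.

| Noise | Complexity for halfspaces |
|---|---|
| Gaussian [KW25, DK26] | $d^{\Theta(\log(1/\epsilon))}$ |
| Laplace, uniform, or any other density | $d^{\Theta(\log(1/\epsilon))}$ |
| Uniform on $\{0,1,\sqrt2,\sqrt3\}$ | $d^{\epsilon^{-2/3+o(1)}}$ |
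| Uniform on $\{0,1,\sqrt2\}$ | $d^{\Theta(1/\epsilon)}$ |
| Rademacher, or discrete Gaussian | $d^{\Theta(1/\epsilon^2)}$ |

The same arithmetic is known to govern the error of Edgeworth expansions; see Bobkov [Bob18] and Dolgopyat and Fernando [DF23].

**Surface Area.** The bounds of [CKKMS] depend on the Gaussian surface area of the concept. Koehler and Wu removed this dependence for Gaussian noise. For lattice noise it is necessary even in intrinsic dimension one, because a function of $k$ parallel halfspaces has surface area at most $k$.

**Corollary 1.6.** For lattice $\nu$, small enough $\epsilon$ and $d\ge(k/\epsilon)^5$, every $\nu$-smoothed SQ learner for functions of $k$ parallel halfspaces over the Gaussian marginal has $Q/\tau^2\ge d^{\Omega(k^2/\epsilon^2)}$.

**Bounded Marginals.** On the unit ball, the running time in [CKKMS] is a fixed polynomial in $d$ times a function of the other parameters. We determine which noises allow this.

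**Theorem 1.7.** Consider $\nu$-smoothed learning over marginals supported on the unit ball.

1. If $\nu$ has no atoms, then $\mathcal H_k$ is learnable in time $C(\nu,k,\epsilon)\cdot\mathrm{poly}(d)$.
2. If $\nu$ has an atom, $\epsilon$ is small enough and $d\ge\epsilon^{-5}$, then SQ learners for halfspaces need $Q/\tau^2\ge d^{\Omega(\log(1/\epsilon))}$. For lattice $\nu$ they need $Q/\tau^2\ge d^{\Omega(1/\epsilon)}$.
3. If $\nu$ has an atom of mass $p$ and $\epsilon<p^2/2$, then no finite sample size suffices to learn convex sets in the plane.

### 1.2 Technical Overview

**Waves that Survive the Noise.** Our hard labels follow a wave in the sum of $n$ hidden coordinates. The frequency $t$ is chosen so that the noise barely shifts its phase. We modify the wave to make it orthogonal to every function of few hidden coordinates. This step adapts an idea of [DK26], who split a uniform component off each Gaussian coordinate. The reduction from noisy parity follows the approach of [KKMS08, KK14].

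**From One Frequency to All Frequencies.** The lower bound uses one frequency, whereas an algorithm must control all of them together. If $|\varphi|$ is large at $t$ and $t'$, then it is large at $t-t'$. So the bad frequencies form short clusters, and Definition 1.2 forces these to be far apart. Level-set arguments of this kind come from Littlewood–Offord theory [Hal77, RV08].

**Piecewise Polynomial Approximation.** We split each halfspace into a head and a tail, as in [Ser07, KM25]. Applying the Berry–Esseen theorem to the tail would require a head of size $1/\epsilon^2$. We instead keep the noise on part of a head of size $O(s_\nu)$ and use it to damp high frequencies. The remaining frequencies can be truncated and approximated by polynomials, as [KW25] do for Gaussian noise. The learner enumerates the head and then runs polynomial regression.

## 2 Preliminaries and Notation

**Notation.** Logarithms are natural. Translating $\nu$ changes neither $|\varphi|$ nor $\mathrm{opt}_\nu$ for our classes, so we assume that $\nu$ has mean zero. A concept in $\mathcal H_k$ has the form
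$$f(x)=F(\mathbf 1[w_1\cdot x\ge\theta_1],\dots,\mathbf 1[w_k\cdot x\ge\theta_k]),\qquad F:\{0,1\}^k\to\{\pm1\}.$$

A marginal is *sub-Gaussian* if $\Pr[|v\cdot x|>r]\le2e^{-r^2/5}$ for all unit $v$ and all $r>0$. This implies $\mathbf E|v\cdot x|^n\le(C\sqrt n)^n$. The algorithm works with any constant in place of $5$. It is given $s_\nu(\epsilon')$ up to a constant factor, and running times omit factors polynomial in the bit length of the examples.

**Models.** A statistical query is a function $q(x,y)\in[-1,1]$. It is answered by any number within $\tau$ of $\mathbf E_D[q]$.

In *$n$-sparse noisy parity*, one receives examples $(b,y)$ with $b$ uniform on $\{\pm1\}^d$. One must decide whether $y$ is an independent fair sign, or equals $\prod_{i\in S}b_i$ flipped with probability $1/4$, for an unknown set $S$ of size $n$.

**Lemma 2.1.** For $\epsilon\in(0,1)$ and $B\ge1$,
$$\tfrac12\log(1/\epsilon)\le s_\nu(\epsilon)\le\epsilon^{-2},\qquad s_\nu(\epsilon)\le s_\nu(\epsilon/B)\le B^2s_\nu(\epsilon).$$

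*Proof.* The variance bound gives $|\varphi(1)|\ge1/2$. For $s=\frac12\log(1/\epsilon)$ we therefore have $|\varphi(1)|^s\ge\sqrt\epsilon\ge\epsilon\sqrt s$. The bound $\epsilon^{-2}$ follows from $|\varphi|\le1$, and monotonicity is clear. If $(s,t)$ satisfies Definition 1.2 for $\epsilon/B$, then $(s/B^2,t)$ satisfies it for $\epsilon$. ∎

We use the standard orthogonality argument for SQ lower bounds [BFJ+94, Szö09].

**Lemma 2.2.** Suppose $M$ distributions have the same marginal, satisfy $\mathrm{opt}_\nu\le\frac12-2\epsilon$, and have pairwise orthogonal functions $\mathbf E[y\mid x]$. Then any $\nu$-smoothed SQ learner over that marginal has $Q/\tau^2+\epsilon^{-2}\ge2M/3$.

*Proof.* Fix the learner's coins. Write each query as $q_0(x)+yq_1(x)$, where $|q_1|\le1$, and answer $\mathbf E[q_0]$. By Bessel's inequality, each answer is invalid for at most $\tau^{-2}$ of the distributions. Likewise, the resulting hypothesis has error at most $\frac12-\epsilon$ on at most $\epsilon^{-2}$ of them. The learner fails on all the others. Now average over the coins. ∎

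## 3 Lower Bounds for Every Noise

Throughout this section, the integers $n,k\ge1$ and the frequency $t\ge1$ satisfy
$$|\varphi(t)|^{2n}\min\Big\{1,\frac{k}{t\sqrt n}\Big\}\ge500\epsilon.\tag{1}$$
For a set $S\subseteq[d]$ of size $n$, write $X=\sum_{i\in S}x_i$.

### 3.1 From a Wave to a Halfspace

**Lemma 3.1.** Suppose $\mathbf E[y]=0$, $\mathbf E[X^2]\le3n$ and $|\mathbf E[ye^{\mathrm itX}]|\ge1/4$. Then some function $f$ of $k$ parallel halfspaces has $\mathrm{err}_\nu(f)\le\frac12-2\epsilon$.

*Proof.* Let $U=X+\sum_{i\in S}\xi_i$ and $\lambda=|\varphi(t)|^n/4$. Then $\mathbf E[U^2]\le4n$, and independence gives $|\mathbf E[ye^{\mathrm itU}]|\ge\lambda$. Choose a phase $\omega$ with $\mathbf E[y\cos(tU+\omega)]\ge\lambda$.

We have $z=-1+\int_{-1}^1\mathbf 1[z>r]\,dr$ for $z\in[-1,1]$. Since $\mathbf E[y]=0$, some $r\in(-1,1)$ satisfies
$$\mathbf E[y\mathbf 1_A(U)]\ge\lambda/2,\qquad A=\{u:\cos(tu+\omega)>r\}.$$
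The set $A$ consists of disjoint open intervals, one per period.

Let $\Lambda=4\sqrt{n/\lambda}$, so that $\Pr[|U|>\Lambda]\le\lambda/4$. The intervals meeting $[-\Lambda,\Lambda]$ therefore contribute at least $\lambda/4$ to $\mathbf E[y\mathbf 1_A(U)]$. Their number $N$ satisfies
$$N\le t\Lambda/\pi+2\le5t\sqrt n\,|\varphi(t)|^{-n}.$$

If $k\ge2$, let $B$ be the union of the $\min\{\lfloor k/2\rfloor,N\}$ intervals with the largest contributions. If $k=1$, write the indicator of the best interval $(\alpha,\beta)$ as $\mathbf 1_{(\alpha,\infty)}+\mathbf 1_{(-\infty,\beta)}-1$, and let $B$ be the better half-line. In both cases,
$$\mathbf E[y\mathbf 1_B(U)]\ge\frac\lambda{12}\min\Big\{1,\frac kN\Big\}\ge\frac{|\varphi(t)|^{2n}}{240}\min\Big\{1,\frac k{t\sqrt n}\Big\}\ge2\epsilon.$$
The concept $f=2\cdot\mathbf 1_B(X)-1$ has $\mathrm{err}_\nu(f)=\frac12-\mathbf E[y\mathbf 1_B(U)]$. ∎

### 3.2 Hiding the Wave in a Gaussian

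**Proposition 3.2.** There is an absolute constant $n_0$ with the following property. Suppose (1) holds, $n\ge n_0$ and $d\ge\max\{4n^2,\epsilon^{-2}\}$. Then every $\nu$-smoothed SQ learner for functions of $k$ parallel halfspaces over $\mathcal N(0,I_d)$ has $Q/\tau^2\ge d^{n/8000}$.

*Proof.* Partition $\mathbb R$ into half-open intervals of length $2\pi/t$. Let $u^*$ be the point at distance $\pi/t$ from $u$ in the same interval. The map $u\mapsto u^*$ is an involution that preserves Lebesgue measure. Let $\gamma$ be the standard Gaussian density, and let $m=\lceil n/2000\rceil$.

*The distribution $D_S$.* Draw $x\sim\mathcal N(0,I_d)$. Put each $i\in S$ into a set $J$, independently, with probability $\min\{1,\gamma(x_i^*)/\gamma(x_i)\}$. Then draw $y\in\{\pm1\}$ with
$$\mathbf E[y\mid x,J]=\cos(tX)\,\mathbf 1[|J|\ge m].$$

*Orthogonality.* Given $J$, the coordinates of $x$ are independent. For $i\in J$, the density of $x_i$ is proportional to $\min\{\gamma(u),\gamma(u^*)\}$. Replacing $x_i$ by $x_i^*$ preserves this law and negates $\cos(tX)$.

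Hence $\mathbf E[y\psi(x)]=0$ for every bounded $\psi$ that depends on fewer than $m$ of the coordinates in $S$. In particular, $\mathbf E[y]=0$. The function $\mathbf E_{D_S}[y\mid x]$ depends only on $x_S$. So the functions for $S$ and $S'$ are orthogonal whenever $|S\cap S'|<m$.

*Small smoothed error.* The events $\{i\in J\}$ are independent, and each has probability at least $\int\gamma(|u|+\pi)\,du>1/1000$. By Chebyshev's inequality, $\Pr[|J|<m]\le1/4$ for $n\ge n_0$. Since $X$ is a centered Gaussian, $\mathbf E[\cos^2(tX)]\ge1/2$. Thus $\mathbf E[y\cos(tX)]\ge1/4$, and Lemma 3.1 applies.

*Counting.* Choose a prime $p\in[d/2n,d/n]$, and identify $np$ of the coordinates with $[n]\times\mathbb F_p$. The graphs of polynomials of degree less than $m$ give $p^m\ge d^{m/2}$ sets of size $n$. Any two share fewer than $m$ elements. Lemma 2.2 now gives $Q/\tau^2\ge\frac23d^{m/2}-d\ge d^{m/4}$. ∎

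*Proof of Theorem 1.3.* Choose $s\ge s_\nu(500\epsilon)/2$ and $t\ge1$ with $|\varphi(t)|^s\ge500\epsilon t\sqrt s$. Every positive integer $n\le s/2$ satisfies (1) with $k=1$. By Lemma 2.1,
$$10^{-6}s_\nu(\epsilon)\le s/2\le\epsilon^{-2},$$
and $\lfloor s/2\rfloor\ge n_0$ once $\epsilon$ is below an absolute constant. Proposition 3.2 with $n=\lfloor s/2\rfloor$ proves part 1.

For part 2, map each example $(b,y)$ to $(x,y)$ with $x=\frac\pi{2t}b$. This marginal is sub-Gaussian by Hoeffding's inequality, and $\mathbf E[X^2]\le3n$. Moreover, $e^{\mathrm itX}=\mathrm i^n\prod_{i\in S}b_i$. In the parity case we get $|\mathbf E[ye^{\mathrm itX}]|=1/2$. By Lemma 3.1, the learner then achieves error at most $\frac12-\epsilon$.

With random labels, every hypothesis has error $\frac12$. Another $O(\epsilon^{-2})$ examples distinguish the two cases. ∎

*Proof of Corollary 1.6.* For lattice $\nu$, some $t\ge1$ has $|\varphi(t)|=1$. Apply Proposition 3.2 with $n=\lfloor(k/(500\epsilon t))^2\rfloor$. ∎

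## 4 A Matching Algorithm

From now on, constants depend only on $\nu$ and $k$, and $C$ may change from line to line. For independent $\zeta,\zeta'\sim\nu$, put
$$\delta(t)=1-|\varphi(t)|^2=2\,\mathbf E\sin^2\big(t(\zeta-\zeta')/2\big).$$
Then $|\varphi|\le e^{-\delta/2}$. The even function $\sqrt\delta$ is subadditive, by Minkowski's inequality and $|\sin(u+v)|\le|\sin u|+|\sin v|$.

Since $\delta(t)/t^2\to\mathrm{Var}(\nu)$ as $t\to0$, there are $a>0$ and $c_0\in(0,1]$ such that
$$\delta(t)\ge at^2\qquad\text{for }|t|\le c_0.\tag{2}$$
Let $c_1=c_0/k$. Fix an accuracy $\eta=1/R$, where $R\ge2$ is an integer.

### 4.1 From One Frequency to All Frequencies

**Lemma 4.1.** There is an integer $s$, with $\log(1/\eta)\le s\le Cs_\nu(\eta)$, such that for all $A\ge c_1$,
$$\int_{c_1}^A|\varphi(t)|^s\,dt\le C\eta A,\qquad\text{and}\qquad\int_{c_1\le t\le k/(\eta\sqrt s)}\frac{|\varphi(t)|^s}{t}\,dt\le C\eta.$$

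*Proof.* Let $s_0=4s_\nu(\eta)\ge2\log(1/\eta)>1$. We claim that $e^{-s_0\delta(t)}\le\eta t\sqrt{s_0}$ for all $t\ge1$. If $\delta(t)\ge1/2$, the left side is at most $\eta$. Otherwise $e^{-\delta(t)}\le|\varphi(t)|$, and the claim follows from $s_0>s_\nu(\eta)$.

Let $\ell=\lceil1/c_1\rceil$ and $s_1=\lceil\ell^2s_0\rceil$. Apply the claim at $\ell t$ and use $\delta(\ell t)\le\ell^2\delta(t)$. This gives
$$e^{-s_1\delta(t)}\le\eta t\sqrt{s_1}\qquad\text{for }t\ge c_1.\tag{3}$$

For integers $j\ge1$, define
$$E_j=\{t\in[c_1,A]:s_1\delta(t)\le j\},\qquad L_j=e^{-4j}/(\eta\sqrt{s_1}).$$
If $t,t'\in E_j$, then $s_1\delta(t-t')\le4j$. By (2) and (3), either $|t-t'|\le2\sqrt{j/(as_1)}$ or $|t-t'|\ge L_j$.

If $E_j$ is nonempty, (3) also gives $A\ge L_j$. We can then cover $(0,A]$ by at most $2A/L_j$ half-open intervals of length $L_j$. Consequently,
$$|E_j|\le\frac{2A}{L_j}\cdot2\sqrt{\frac j{as_1}}=4\eta Ae^{4j}\sqrt{j/a}.$$
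Summing over $j$,
$$\int_{c_1}^Ae^{-5s_1\delta(t)}\,dt\le\sum_{j\ge1}e^{-5(j-1)}|E_j|\le C\eta A.\tag{4}$$

Take $s=12s_1$, so that $|\varphi|^s\le e^{-6s_1\delta}$. The first bound follows from (4). For the second, (3) gives $|\varphi(t)|^s/t\le\eta\sqrt{s_1}\,e^{-5s_1\delta(t)}$. Now apply (4) with $A=k/(\eta\sqrt s)$; if $A<c_1$, the integral is zero. ∎

We fix this $s$. By Lemma 2.1, $\eta\sqrt s\le C$.

Esseen's inequality [Ess66] states that every real random variable $Z$ and every $T>0$ satisfy
$$\sup_r\Pr[|Z-r|\le1/T]\le\frac CT\int_0^T|\mathbf Ee^{\mathrm itZ}|\,dt.$$

**Lemma 4.2 (Anti-concentration).** Let $v$ be a unit vector obtained from $w$ by zeroing some coordinates, and let $b=\|v\|_\infty$. Suppose at least $s$ coordinates of $w$ have magnitude at least $b$. Put $T=\eta^{-1}\min\{1,1/(b\sqrt s)\}$. Then, for all $r\in\mathbb R$ and $\rho\ge1$,
$$\Pr[|w\cdot\xi-r|\le\rho/T]\le C\rho\eta.$$

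*Proof.* Let $P(t)=\prod_i|\varphi(tw_i)|$. By Esseen's inequality and a union bound, it suffices to show $\int_0^TP\le C\eta T$.

Let $I$ consist of $s$ coordinates with $|w_i|\ge b$. The AM–GM inequality gives $P(t)\le\frac1s\sum_{i\in I}|\varphi(tw_i)|^s$. By (2), $\int_0^{c_1}|\varphi|^s\le C/\sqrt s$. Together with Lemma 4.1, this yields
$$\int_0^TP\le C/(b\sqrt s)+C\eta T.$$

Alternatively, for $t\le c_1/b$, applying (2) to the coordinates of $v$ gives $P(t)\le e^{-at^2/2}$. Using the AM–GM bound only for $t>c_1/b$ then yields $\int_0^TP\le C+C\eta T$. The smaller of the two bounds is $O(\eta T)$. ∎

### 4.2 Piecewise Polynomial Approximation

Let $G=\eta\mathbb Z\cap[-R,R]$. Define $\mathrm{rd}(r)$ by clipping $r$ to $[-R,R]$ and then rounding down to $G$. A *cell map on $H\subseteq[d]$* is a map
$$\Pi(x)=\big(\mathrm{rd}\,\ell_1(x),\dots,\mathrm{rd}\,\ell_k(x)\big)\in G^k,$$
where each $\ell_j$ is an affine function of the coordinates in $H$.

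**Proposition 4.3.** Let $D$ have a sub-Gaussian marginal, and let $f\in\mathcal H_k$. There is a cell map $\Pi$ on at most $2ks$ coordinates, together with functions $g_z:\mathbb R^d\to[-1,1]$ and polynomials $p_z$ of degree at most $C\log(1/\eta)$, indexed by $z\in G^k$, such that

1. $\frac12\mathbf E|y-g_{\Pi(x)}(x)|\le\mathrm{err}_\nu(f)+C\eta$;
2. $\mathbf E\max_z|g_z(x)-p_z(x)|\le C\eta\log^{k-1}(1/\eta)$.

*Proof.* **Choosing the head.** Let $H_0$ be the union, over $j$, of the $\min\{s,d\}$ coordinates of $w_j$ of largest magnitude. Let $v_j$ be $w_j$ with the coordinates in $H_0$ zeroed, and let $K=\{j:v_j\ne0\}$.

For $j\in K$, rescale $(w_j,\theta_j)$ so that $\|v_j\|_2=1$. Lemma 4.2 applies to $(w_j,v_j)$. Call its parameters $b_j$ and $T_j$, and note that $\eta\le1/T_j\le C$.

Associate to each $i\notin H_0$ the column $(v_{ji})_{j\le k}\in\mathbb R^k$. Repeat the following $s$ times: among the remaining columns, choose a basis of their span of maximum volume, and remove it. Such a basis, possibly empty, is a barycentric spanner [AK08]. Let $H_1$ be the set of removed indices, and let $H=H_0\cup H_1$. Then $|H_0|,|H_1|\le ks$.

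By Cramer's rule, every column outside $H$ is a combination of each of the $s$ bases with coefficients in $[-1,1]$. Write $u'$ for the vector $u$ with the coordinates in $H$ zeroed. Every $u\in\mathrm{span}\{v_j\}$ therefore satisfies
$$\|u'\|_\infty>c_0\quad\Longrightarrow\quad|u_i|\ge c_1\text{ for at least }s\text{ indices }i\in H_1.\tag{5}$$

**Proof of item 1.** Decompose $w_j\cdot(x+\xi)-\theta_j=\ell_j+r_j$, where
$$\ell_j=\sum_{i\in H}w_{ji}x_i+\sum_{i\in H_0}w_{ji}\xi_i-\theta_j,\qquad r_j=v_j'\cdot x+v_j\cdot\xi.$$

Let $\kappa$ be an independent random variable with density proportional to $(\sin(r/4)/r)^4$. Then $\mathbf E|\kappa|<\infty$, and its characteristic function vanishes outside $[-1,1]$. Set
$$\psi_j(r)=\Pr[0\le r+\kappa/T_j\le2R]\ \ (j\in K),\qquad\psi_j(r)=\mathbf 1[r\ge0]\ \ (j\notin K).$$
Extend $F$ multilinearly to a map $[0,1]^k\to[-1,1]$. It is $2$-Lipschitz in each variable. Define
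$$g_z(x)=\mathbf E_\xi\,F\big(\psi_1(z_1+r_1),\dots,\psi_k(z_k+r_k)\big).$$

We claim that, for every $j$,
$$\mathbf E\big|\mathbf 1[\ell_j+r_j\ge0]-\psi_j(\mathrm{rd}\,\ell_j+r_j)\big|\le C\eta.$$
For $j\notin K$ we have $r_j=0$, and the two terms are equal. For $j\in K$, the events $\{\ell_j+r_j\ge0\}$ and $\{0\le\mathrm{rd}\,\ell_j+r_j+\kappa/T_j\le2R\}$ agree unless
$$|r_j|+|\kappa|/T_j\ge R\qquad\text{or}\qquad|\ell_j+r_j|\le(1+|\kappa|)/T_j.$$
The first exception has probability at most $C\eta$ by Markov's inequality. So does the second, by Lemma 4.2 applied conditionally on $x$ and $\kappa$. This proves the claim.

It follows that
$$\mathbf E\big[y\,F\big((\psi_j(\mathrm{rd}\,\ell_j+r_j))_{j\le k}\big)\big]\ge1-2\,\mathrm{err}_\nu(f)-C\eta.$$
The $\ell_j$ involve only the noise on $H_0$, and the $r_j$ involve only the noise outside $H_0$. Fix a value of the noise on $H_0$ for which the inequality still holds. The $\ell_j$ then define a cell map $\Pi$ on $H$, and the left side becomes $\mathbf E[y\,g_{\Pi(x)}(x)]$. Item 1 follows because $|y-g|=1-yg$ for $g\in[-1,1]$.

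**Proof of item 2.** For $j\in K$, Fourier inversion gives $\psi_j(r)=\int\hat\psi_j(t)e^{\mathrm itr}dt$, with
$$|\hat\psi_j(t)|\le\min\{R,1/|t|\}\,\mathbf 1[|t|\le T_j].$$
Since $T_j\le R$, we have $\int|\hat\psi_j|\le L:=2+4\log R$.

Expand $F$ into monomials. Then $g_z$ is a combination, with coefficients bounded by $C$, of the constant $1$ and the functions
$$\int_{\mathbb R^J}e^{\mathrm iu'\cdot x}\,\Phi(u)\prod_{j\in J}\hat\psi_j(t_j)e^{\mathrm it_jz_j}\,dt,\qquad\emptyset\ne J\subseteq K.$$
Here $u=\sum_{j\in J}t_jv_j$ and $\Phi(u)=\prod_i\varphi(u_i)$. Let $W^2=\frac4a\log(1/\eta)$. We split each integral into three regions.

*Region 1: $\|u'\|_\infty>c_0$.* For each $i$, some $j\in J$ has $|u_i|\le k|t_jv_{ji}|$. By (5) and the AM–GM inequality,
$$|\Phi(u)|\le\frac1s\sum_{i\in H_1}\sum_{j\in J}|\varphi(u_i)|^s\,\mathbf 1\big[c_1\le|u_i|\le k|t_jv_{ji}|\big].$$
Terms with $v_{ji}=0$ vanish. In any other term, integrate over $t_j$ first and change the variable to $u_i$. Wherever the integrand is nonzero,
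$$|\hat\psi_j(t_j)|\,dt_j\le\frac{du_i}{|t_jv_{ji}|}\le\frac{k\,du_i}{|u_i|},\qquad|u_i|\le kT_jb_j\le\frac k{\eta\sqrt s}.$$
By the second bound of Lemma 4.1, this integral is at most $C\eta$. The other variables contribute a factor of at most $L^{k-1}$. There are at most $k^2s$ terms, each of weight $1/s$. Discarding this region therefore costs at most $C\eta L^{k-1}$.

*Region 2: $\|u'\|_\infty\le c_0$ and $\|u'\|_2>W$.* By (2), $|\Phi(u)|\le e^{-aW^2/2}=\eta^2$. Discarding this region costs at most $\eta^2L^k\le C\eta$.

*Region 3: the rest.* Replace $e^{\mathrm iu'\cdot x}$ by its Taylor polynomial of degree $n-1$. The error is at most $|u'\cdot x|^n/n!$, whose expectation is at most $(CW/\sqrt n)^n$. This is at most $\eta^2$ for a suitable $n=O(\log(1/\eta))$. The expected cost is again at most $\eta^2L^k$.

Let $p_z$ be the real part of the resulting polynomial. None of the pointwise error bounds depends on $z$, so item 2 follows. ∎

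### 4.3 The Learning Algorithm

We use $L_1$ regression in the following form [KKMS08, proof of Theorem 5]. Given $M$ features whose span $V$ contains the constants, it uses $\mathrm{poly}(M/\epsilon)$ time and samples. With probability $0.99$, it returns a hypothesis of error at most $\inf_{p\in V}\frac12\mathbf E|y-p(x)|+\epsilon/4$.

*Proof of Theorem 1.4.* Choose $\eta=\Theta(\epsilon')$ with a sufficiently small constant. Then $s=O(s_\nu(\epsilon'))$ by Lemma 2.1. Apply Proposition 4.3 to a concept with $\mathrm{err}_\nu(f)\le\mathrm{opt}_\nu+\eta$.

*Listing cell maps.* Draw $N$ examples, and consider each $H\subseteq[d]$ with $|H|\le2ks$. The rounded values of an affine function of $x_H$ on the sample are determined by its position relative to $N|G|$ hyperplanes in $\mathbb R^{|H|+1}$. So there are $(N|G|)^{O(s)}$ patterns of values. We find one representative of each by linear programming, adding one hyperplane at a time. We then list all cell maps formed from $k$ representatives.

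Let $\ell_1,\dots,\ell_k$ define the map $\Pi$ from the proposition, on the set $H$. As $\ell$ ranges over affine functions of $x_H$, the same count shows that the sets $\{x:\mathrm{rd}\,\ell(x)\ne\mathrm{rd}\,\ell_j(x)\}$ have VC dimension $O(s\log(s|G|))=\mathrm{poly}(1/\eta)$.

By the $\epsilon$-net theorem [BEHW89], a sample of size $N=\mathrm{poly}(1/\eta)$ meets every such set of mass greater than $\eta$, for all $j$, with probability $0.99$. On this event the list contains a map $\hat\Pi$ with $\Pr[\hat\Pi(x)\ne\Pi(x)]\le k\eta$. Since $|g_z|\le1$,
$$\tfrac12\mathbf E|y-p_{\hat\Pi(x)}(x)|\le\tfrac12\mathbf E|y-g_{\Pi(x)}(x)|+k\eta+\mathbf E\max_z|g_z-p_z|\le\mathrm{opt}_\nu+\epsilon/2.$$

*Regression.* For each listed map $\hat\Pi$, run $L_1$ regression on fresh examples. The features are the products of an indicator $\mathbf 1[\hat\Pi(x)=z]$ with a monomial of degree at most $C\log(1/\eta)$. Estimate the error of each resulting hypothesis to within $\epsilon/8$ on a validation sample, and output the best one.

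With probability at least $2/3$, the output has error at most $\mathrm{opt}_\nu+\epsilon$. The length of the list and the number of features are both $(d/\eta)^{O(s)}$. ∎

## 5 Applications

### 5.1 Specific Noise Distributions

Recall that $\nu$ is lattice exactly when $|\varphi(t)|=1$ for some $t>0$. In that case $|\varphi|$ is periodic.

*Proof of Corollary 1.5.* **Item 1.** Under Cramér's condition $\nu$ is not lattice, so $\rho=\sup_{t\ge1}|\varphi(t)|<1$. Every $s\ge1$ in Definition 1.2 then has $\rho^s\ge\epsilon$, which gives $s=O(\log(1/\epsilon))$.

If the condition fails, then for each $\beta>0$ some $t\ge1$ has $|\varphi(t)|\ge e^{-\beta}$. This $t$ shows that $s_\nu(\epsilon)\ge\log(1/\epsilon)/(2\beta)$ for all small $\epsilon$.

**Item 2.** If $|\varphi(t)|=1$ with $t\ge1$, then $s_\nu(\epsilon)\ge(\epsilon t)^{-2}$. Now let $\nu$ be non-lattice and fix $\beta\in(0,1)$. A pair $(s,t)$ in Definition 1.2 with $s\ge\beta^2/\epsilon^2$ must have $t\le1/\beta$ and $|\varphi(t)|^s\ge\beta$. This is impossible for small $\epsilon$, since $\max_{[1,1/\beta]}|\varphi|<1$.

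**Items 3 and 4.** The case $r=1$ is item 2, so let $r\ge2$. Let $\beta_1,\dots,\beta_r>0$ be a basis of the group generated by the differences of atoms. Write $\|\cdot\|$ for the distance to $\mathbb Z$. The differences and the $\beta_j$ are integer combinations of each other, so
$$\delta(t)=\Theta\big(\max_j\|t\beta_j/2\pi\|^2\big).$$
For integers $q\ge1$, put $\Delta(q)=\max_j\|q\beta_j/\beta_1\|$. We make two observations.

(A) *If $\Delta(q)\le1/B$ and $B$ is large, then $s_\nu(c/(qB))\ge B^2$ for a constant $c>0$.* Indeed, $t=2\pi q\lceil\beta_1\rceil/\beta_1$ satisfies $1\le t\le Cq$ and $\delta(t)\le C/B^2$. So $|\varphi(t)|^{B^2}$ is bounded below by a positive constant.

(B) *If $\Delta(q)=\Omega(q^{-\omega})$, then $s_\nu(\epsilon)=O(\epsilon^{-2\omega/(1+\omega)})$.* Given $t\ge1$, let $q$ be the integer nearest to $t\beta_1/2\pi$. If $q=0$, then $\delta(t)=\Omega(1)$. Otherwise $q\le Ct$ and $\Delta(q)\le C\sqrt{\delta(t)}$. In both cases $\delta(t)=\Omega(t^{-2\omega})$. Any pair in Definition 1.2 therefore satisfies
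$$\epsilon\sqrt s\le\sup_{t>0}\ t^{-1}\exp(-cst^{-2\omega})\le Cs^{-1/(2\omega)}.$$

For every positive integer $B$, Dirichlet's theorem gives $q\le B^{r-1}$ with $\Delta(q)\le1/B$. By (A), $s_\nu(\epsilon)=\Omega(\epsilon^{-2/r})$.

If the $\beta_j$ are algebraic, Schmidt's theorem [Sch70] states that $\Delta(q)=\Omega(q^{-\omega})$ for every $\omega>1/(r-1)$. Then (B) completes item 3. For the support $\{0,1,\sqrt2\}$ we may take $\omega=1$, which gives $s_\nu(\epsilon)=\Theta(1/\epsilon)$.

For item 4, take $\Delta(q)=\|q\alpha\|$. By the definition of $\mu$, (B) applies for every $\omega>\mu-1$. For every $0<\omega<\mu-1$, (A) applies with $B=q^\omega$ for infinitely many $q$. Letting $\omega\to\mu-1$ proves the claim. ∎

### 5.2 Bounded Marginals

*Proof of Theorem 1.7.* **Item 1.** We first show that $\sup_r\Pr[|w\cdot\xi-r|\le\rho]\to0$ as $\rho\to0$, uniformly over $d$ and unit vectors $w$. Fix $b>0$.

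If $\|w\|_\infty\le b$ and $\rho\le b/c_0$, then (2) and Esseen's inequality with $T=c_0/b$ bound the probability by $Cb$. Otherwise, condition on all noise coordinates except the one of largest weight. The probability is then at most the largest $\nu$-mass of an interval of length $2\rho/b$. This tends to zero because $\nu$ has no atoms. As $b$ is arbitrary, the claim follows.

Hence some $\sigma=\sigma(\nu,k,\epsilon)>0$ satisfies
$$\Pr[f(x+\xi+\sigma z)\ne f(x+\xi)]\le\epsilon/2$$
for all $f\in\mathcal H_k$ and all $x$, where $z\sim\mathcal N(0,I_d)$. Absorbing a good value of $\xi$ into the thresholds gives $\mathrm{opt}_{\mathcal N(0,\sigma^2)}\le\mathrm{opt}_\nu+\epsilon/2$. We now run the bounded-marginal algorithm of [CKKMS], which achieves error $\mathrm{opt}_{\mathcal N(0,\sigma^2)}+\epsilon/2$ in time $C(k,\sigma,\epsilon)\,\mathrm{poly}(d)$.

**Item 2.** For odd $n$, let $\theta$ be a heaviest atom of $\xi_1+\dots+\xi_n$, and let $p_n$ be its mass. Let $b$ be uniform on $\{\pm1\}^d$ and let $\rho\le d^{-1/2}$. For $|S|=n$, take
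$$x=\rho b,\qquad y=\prod_{i\in S}b_i,\qquad f(x)=\mathrm{sign}\Big(\sum_{i\in S}x_i-\theta\Big).$$

When the noise on $S$ sums to $\theta$, the value $f(x+\xi)$ is the majority of $b_S$. Its correlation with $y$ has magnitude $2^{1-n}\binom{n-1}{(n-1)/2}\ge1/(2\sqrt n)$. When the sum is farther than $\rho n$ from $\theta$, the correlation is zero. The remaining case has probability tending to zero with $\rho$.

So for small $\rho$, one of $\pm f$ has smoothed error at most $\frac12-p_n/(8\sqrt n)$. If $p_n\ge16\epsilon\sqrt n$, then Lemma 2.2 applies with $M=\binom dn\ge d^{n/2}$.

An atom of mass $p$ gives $p_n\ge p^n$, which allows $n=\Omega(\log(1/\epsilon))$. For lattice $\nu$, Chebyshev's inequality gives $p_n=\Omega(n^{-1/2})$, which allows $n=\Omega(1/\epsilon)$.

**Item 3.** Let the atom be at $\theta$. Take the uniform marginal on $M$ points of the circle of radius $\rho$ about the origin, and fix an independent random label for each point. Let $f$ be positive exactly on the convex hull of the positive points, translated by $(\theta,\theta)$.

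With probability $p^2$ the noise equals $(\theta,\theta)$, and $f$ makes no errors. If the noise is farther than $2\rho$ from $(\theta,\theta)$, then $f$ predicts $-1$ on every point. Thus, as $\rho\to0$ and $M\to\infty$, we have $\mathrm{opt}_\nu\le(1-p^2)/2+o(1)$ with probability $1-o(1)$ over the labels.

A learner with a fixed sample size sees only a vanishing fraction of the labels. Its error is $\frac12-o(1)$ with probability $1-o(1)$. ∎

## 6 Conclusion and Open Problems

For halfspaces and any fixed i.i.d. noise, the characteristic function determines how much smoothing helps. The Gaussian exponent extends exactly to the noises that satisfy Cramér's condition. Three questions remain.

First, is the logarithmic loss in Theorem 1.4 necessary for $k\ge2$?

Second, what is the exponent for Rademacher noise on the unit ball? Our bounds place it between $1/\epsilon$ and $1/\epsilon^2$.

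Third, is there a similar formula for perturbations with dependent coordinates?
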